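# Statistics-Informed Quantum Circuits without Postselection: Exact Mixers and Partition Function Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistics-informed circuit of Zhuang et al. is designed so that its output covers a maximum entropy family and never leaves it. This holds only after postselection. We ask which families allow a unitary circuit with the same property. For circuits that alternate the constraints with an arbitrary mixer Hamiltonian, we give the complete answer, for any number of constraints and any sample space. The families are the products of simple quadratic and normal–Wishart families. Exactness of the measured distribution after one layer already forces this structure, and two fixed mixer layers then prepare every normal–Wishart member. For one constraint with consecutive integer values, we also treat arbitrary qubit circuits with one tunable angle. Only the binomial family can be loaded exactly. If the partition function has at least three distinct zeros, error $\epsilon$ costs $\Theta(\log(1/\epsilon))$ uses of the angle, with a constant governed by the hyperbolic metric on the complement of the zeros.

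*Introduction* – A maximum entropy family consists of the distributions

$$p_\lambda=e^{\lambda\cdot f-A(\lambda)}\mu,\qquad \lambda\in\Theta. \tag{1}$$

Here $\mu$ is a reference distribution, and the real constraints $f=(f_1,\dots,f_M)$ are linearly independent modulo constants. The set $\Theta$ is the interior of $\{A<\infty\}$, and we assume $0\in\Theta$.

Zhuang et al. [1] load such a family with a static circuit that evolves in imaginary time under $\lambda\cdot f$. Their argument for trainability, drawn in their Fig. 1(b), is that the output sweeps out the target space as the angles vary and never leaves it. This describes the postselected branch of their circuit, whose probability is of the order of the squared filling rate.

For which families can a circuit behave this way without postselection? We answer this for a natural unitary version of their loader, and then for arbitrary one-angle circuits with a single constraint. All proofs are in the Supplemental Material (SM).

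*Exact mixers* – We work in $L^2(\mu)$, where measuring $\psi$ gives $|\psi|^2\mu$. The constant function $\Omega=1$ encodes $\mu$. The *target space* $\mathcal T$ consists of the unit vectors proportional to $e^{z\cdot f}$ with $2\operatorname{Re}z\in\Theta$. Measuring such a vector gives $p_{2\operatorname{Re}z}$.

Firstly, we replace imaginary time by real time. The layer $e^{i\gamma\cdot f}$ is unitary but changes only phases. Secondly, we add a *mixer*, meaning any self-adjoint $H\ge0$ whose kernel is $\mathbb C\Omega$. This gives the alternating circuits [2]

$$e^{i\gamma_\ell\cdot f}e^{-it_\ell H}\cdots e^{i\gamma_1\cdot f}e^{-it_1H}e^{i\gamma_0\cdot f}\,\Omega. \tag{2}$$

Finally, we call $H$ *exact* if, for each real $t$ and all sufficiently small $\gamma$, measuring $e^{-itH}e^{i\gamma\cdot f}\Omega$ gives a member of (1). Nothing is assumed about the phases of this state or about deeper circuits.

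Two kinds of building block occur. Write $V(m)$ for the covariance of $f$ as a function of its mean $m$.

A *simple quadratic block* has $V(m)=a\,mm^T+B(m)+C$, with $B$ linear. Casalis [5] listed the $2M+4$ types. They are built from normal, Poisson, gamma, hyperbolic, multinomial and negative multinomial laws. Only the multinomial type has finite support.

A *normal–Wishart block* starts from a simple Euclidean Jordan algebra $J$ with unit $\mathsf e$, such as the real symmetric matrices [6]. Take a unital representation $u\mapsto R_u$ of $J$ by symmetric $\nu\times\nu$ matrices, with $\nu\ge0$. Define $Q(x)\in J$ by $\operatorname{tr}(uQ(x))=\frac12x^TR_ux$. The block is

$$\big(X,\;W+Q(X)\big),\qquad X\sim N(0,I_\nu),\qquad \mathbb E\,e^{\operatorname{tr}(\lambda W)}=\det(\mathsf e-\lambda)^{-s}, \tag{3}$$

where $X$ and $W$ are independent, $s\ge0$ and $s+\nu>0$. Examples are the gamma and Wishart families, and the multivariate normal family with free mean and covariance.

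**Theorem 1 (Classification of exact mixers).** *The following are equivalent.*

*(a) The family has an exact mixer.*

*(b) For some mixer, the outputs (2) are, up to global phase, exactly the closure $\overline{\mathcal T}$.*

*(c) After an invertible affine map, $f$ splits under $\mu$ into independent blocks, each simple quadratic or normal–Wishart.*

*If all blocks are normal–Wishart, there is an exact mixer for which every state of $\mathcal T$ is reached with $\ell=2$ and $t_1=t_2=\pi/2$.*

On a finite register, only products of multinomials remain. In particular, consider any cost function on qubits and the uniform initial state. Some mixer makes the single-layer quantum approximate optimization algorithm (QAOA) an exact Boltzmann sampler in this sense if and only if the density of states is binomial.

*Arbitrary circuits on qubits* – One might hope to escape this restriction with ancillas and a more elaborate circuit. Let a single constraint take each value $j=0,\dots,K$ with probability $h_j>0$. With $w=e^\lambda$, its distributions are

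$$p_w(j)=h_jw^j/Z(w),\qquad Z(w)=\sum_jh_jw^j.$$

A *loader* consists of arbitrary fixed gates and $q$ rotations $R_Z(\theta)$ with a common angle. It outputs $j$ without postselection and may discard ancillas.

Fix $0<w_0<w_1$. A loader is *$\epsilon$-faithful* if two conditions hold in total variation distance:

- Every output is within $\epsilon$ of some $p_w$ with $w\in[0,\infty]$.
- Every $p_w$ with $w\in[w_0,w_1]$ is within $\epsilon$ of some output.

Let $q(\epsilon)$ be the least $q$ for which such a loader exists.

**Theorem 2 (Cost of removing postselection).** *A $0$-faithful loader exists if and only if $h$ is binomial.*

*Suppose $Z$ has at least three distinct zeros. Let $\Delta$ be the length of $[w_0,w_1]$ in the hyperbolic metric of curvature $-1$ on the Riemann sphere minus these zeros. Then*

$$\frac{\Delta}{\pi^2}\le\liminf_{\epsilon\to0}\frac{q(\epsilon)}{\ln(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{q(\epsilon)}{\ln(1/\epsilon)}\le\frac1{\operatorname{arsinh}(\pi/\Delta)}. \tag{4}$$

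For $\Delta\ge1$, the two bounds differ by a factor less than $6$. With postselection, $K$ rotations give zero error: draw a binomial $j$ and accept it with probability proportional to $h_j/\binom Kj$. The growth of $q(\epsilon)$ is therefore due entirely to forbidding postselection.

*Common distributions* – Table S1 settles the six families listed in [1]. On their continuous sample spaces, the normal, exponential, Pareto and Rayleigh families have exact two-layer loaders. The chi and chi-squared families have no exact mixer. After discretization, none of the six has one. For the exponential family on $n$ qubits with $w\in[1/2,1]$, both bounds in (4) are $\Theta(n)$.

*Conclusion* – Staying inside the target space without postselection is a rigid requirement, and the families that meet it with a mixer can be listed completely. The results count layers and tunable rotations, not elementary gates, and the limit in (4) is taken for a fixed family. Extending Theorem 2 to several constraints is left open.

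---

# Supplemental Material

## 1. Related works

### 1.1 Works on thermal sampling with alternating circuits

Díez-Valle et al. [3] gave analytical and numerical evidence that single-layer QAOA produces nearly Boltzmann distributions on random Ising models. Pelofske [4] measured the error for the transverse-field and Grover mixers. Those works concern approximation with particular mixers. Theorem 1 decides exactness over all mixers and all sets of constraints.

### 1.2 Works on classifying exponential families

Morris [7] classified quadratic variance functions for $M=1$, and Letac [8] posed the problem for general $M$. Casalis solved the homogeneous [9] and simple [5] cases. Molitor [10] attached Kähler manifolds to exponential families, obtaining projective space for the multinomial family and the Siegel–Jacobi space for the normal family. Recent work [11] relates simple quadratic variance to constant Hessian sectional curvature.

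When all frequencies of the mixer in Lemma 3 coincide, our problem reduces to Letac's. We derive that case along the way and claim no priority for it. Theorem 1 goes beyond it in two ways. Its hypothesis concerns measurement statistics and says nothing about $V$. Its conclusion includes families that are not quadratic: for the normal family with $m=(\mathbb Ex,\mathbb Ex^2)$, one has $\operatorname{Var}(x^2)=2m_2^2-2m_1^4$.

### 1.3 Works supplying the tools

Splitting a random variable into creation, preservation and annihilation operators is standard in quantum probability [12]. Lemma 5 follows the pattern of the structure theory of highest weight representations [13]. The orthogonality in Lemma 10 goes back to Meixner and Morris; see [14] for several variables. For Gaussians, the two-layer circuit is a linear canonical transform [15]. Section 3 uses the Fourier description of circuits [16] and the degree reduction of quantum signal processing [17].

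## 2. Preparing Maximum Entropy Families via Exact Mixers

### 2.1 Mean coordinates

After an affine map, $\mathbb Ef=0$ and $\operatorname{Cov}f=I$ under $\mu$. Identify $u\in E=\mathbb C^M$ with the function $f_u=u\cdot f$, where the dot product is bilinear. Let $\Pi$ be the orthogonal projection onto $E$, and let $\mathcal P$ be the space of polynomials in $f$.

For small complex $m$, define

$$\Phi(m)=e^{z\cdot f-A(z)},\qquad m=\nabla A(z).$$

This is holomorphic with values in $L^2$, and its Taylor coefficients span $\mathcal P$. Differentiation in $z$ gives

$$\langle\Omega,\Phi\rangle=1,\qquad \Pi\Phi(m)=m,\qquad f_u\Phi=\big(u\cdot m+V(m)u\cdot\nabla_m\big)\Phi. \tag{S1}$$

### 2.2 Linearize the mixer

Exactness constrains only absolute values. Positivity of $H$ recovers the phases.

**Lemma 3 (Exact mixers rotate the mean).** *If $H$ is exact, there is a positive definite Hermitian matrix $D$ such that, for real $t$ and small $m$,*

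$$e^{-itH}\Phi(m)=\Phi(e^{-itD}m). \tag{S2}$$

*Proof.* For $\operatorname{Im}t\le0$, put

$$\psi_t(\gamma)=e^{-itH}\Phi(\nabla A(i\gamma)),\qquad \rho_t(\gamma)=\psi_t(\gamma)-\Phi(\Pi\psi_t(\gamma)).$$

The contraction $e^{-itH}$ and its adjoint fix $\Omega$. Hence $\rho_t$ is holomorphic and uniformly bounded on a complex ball of $\gamma$ that does not depend on $t$. It vanishes at $\gamma=0$ and is orthogonal to $\mathbb C\Omega\oplus E$.

Its Taylor coefficients are bounded and continuous for $\operatorname{Im}t\le0$, and holomorphic in the interior. They tend to zero as $t\to-i\infty$, because $\psi_t\to\Omega$.

Suppose the coefficients of order less than $k$ vanish for all $t$. Fix a real $\gamma$ and write $\rho_t(\delta\gamma)=\delta^kg_t+O(\delta^{k+1})$. For real $t$ and small real $\delta$, exactness gives

$$|\psi_t(\delta\gamma)|^2=e^{\ell_1},\qquad |\Phi(\Pi\psi_t(\delta\gamma))|^2=e^{\ell_2},$$

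with $\ell_1,\ell_2$ affine in $f$. As $\delta\to0$, both exponentials tend to $1$ in $L^1$, and $\delta^{-k}(e^{\ell_1}-e^{\ell_2})\to2\operatorname{Re}g_t$ in $L^1$. Therefore $\delta^{-k}(\ell_1-\ell_2)\to2\operatorname{Re}g_t$ in probability.

A finite-dimensional space is closed under this convergence, so $\operatorname{Re}g_t$ is affine in $f$. It is also orthogonal to all affine functions of $f$, so it vanishes.

For real $\phi\in L^2$, the bounded holomorphic function $t\mapsto\langle\phi,g_t\rangle$ is thus purely imaginary on the real axis. By reflection and Liouville's theorem it is constant, and its limit at $-i\infty$ is zero. So $g_t=0$, and induction gives $\rho_t\equiv0$.

The linear terms now show that $e^{-itH}$ preserves $E$, so it commutes with $\Pi$. Equation (S2) follows with $D=H|_E$. ∎

### 2.3 Build the symmetry algebra

Call an operator $T$ on $\mathcal P$ *tangent* if $T\Phi=(\phi+\xi\cdot\nabla)\Phi$ for formal power series $\phi(m)$ and $\xi(m)$. Let $\mathfrak g$ consist of the tangent operators that have a tangent adjoint on $\mathcal P$. This is a complex Lie algebra, closed under adjoints and under complex conjugation. It contains $1$ and every multiplication operator $f_u$.

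Through Section 2.5 we assume that $H$ is exact. Differentiating (S2) gives $H\Phi=Dm\cdot\nabla\Phi$, so $H$ lies in

$$\mathfrak k=\{T\in\mathfrak g:T\Omega=T^*\Omega=0\}.$$

**Lemma 4 (Grading).** *The algebra $\mathfrak k$ preserves $E$ and acts faithfully on it. The algebra $\mathfrak g$ is finite-dimensional, and is graded by the real eigenvalues of $\operatorname{ad}H_0$ for some real Hermitian $H_0\in\mathfrak k$. Grouping degrees by sign gives $\mathfrak g=\mathfrak g^-\oplus\mathfrak g^0\oplus\mathfrak g^+$, with $\mathfrak g^0=\mathbb C\oplus\mathfrak k$.*

*Write $f_u=u^-+u^0+u^+$. Then $u\mapsto u^\pm$ are bijections from $E$ onto $\mathfrak g^\pm$. The element $u^0\in\mathfrak k$ is a symmetric matrix, real for real $u$. For $k\in\mathfrak k$,*

$$\begin{gathered}u^+\Omega=u,\qquad u^-\Omega=0,\qquad (u^+)^*=\bar u^-,\\ [k,u^+]=(ku)^+,\qquad[k,u^-]=-(k^Tu)^-,\qquad[u^+,v^+]=0.\end{gathered} \tag{S3}$$

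*Proof.* Let $T\in\mathfrak k$. Equation (S1) gives $\phi=0$ and $\xi=\Pi T\Phi$, so $\xi(0)=0$. The linear terms of $T\Phi$ then give $TE\subset E$. The same holds for $T^*$, so $T$ commutes with $\Pi$ and $\xi(m)=Tm$. Hence $T|_E$ determines $T$.

Regard $\mathfrak k$ as a matrix algebra. Average $D$ under conjugation by the closure of the group generated by exponentials of skew-Hermitian elements of $\mathfrak k$. Take the entrywise real part of the result. This gives a real positive definite $H_0$ in the center of $\mathfrak k$.

Every tangent operator maps $\Omega$ into $\mathbb C\Omega\oplus E$. The linear map

$$T\mapsto\big(\Pi T\Omega,\ \overline{\Pi T^*\Omega}\big)$$

therefore has kernel $\mathbb C\oplus\mathfrak k$ on $\mathfrak g$. It intertwines $\operatorname{ad}H_0$ with $H_0\oplus(-H_0)$. Thus $\operatorname{ad}H_0$ vanishes on the kernel and is diagonalizable and invertible on the quotient. This gives the grading.

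Positivity of $H_0$ gives $\mathfrak g^-\Omega=0$. Consequently $T\mapsto T\Omega$ maps $\mathfrak g^+$ injectively into $E$. It is onto because $u^+\Omega=f_u\Omega=u$. Together with $f_u^*=\overline{f_u}=f_{\bar u}$, this yields every assertion except the last in (S3).

For that one, let $u,v$ be eigenvectors of $H_0$ with eigenvalues $\alpha,\beta$. Then $[u^+,v^+]$ is the component of degree $\alpha+\beta$ of $[f_u,f_v]=0$. ∎

With $\langle T\rangle=\langle\Omega,T\Omega\rangle$, we record

$$\langle[u^-,v^+]\rangle=u\cdot v,\qquad\langle[\mathfrak g^0,\mathfrak g]\rangle=0. \tag{S4}$$

**Lemma 5 (Heisenberg and simple parts).** *There is an orthogonal decomposition $E=F\oplus G_1\oplus\dots\oplus G_d$, stable under conjugation and under $\mathfrak k$, with the following properties.*

*(i) $[v^-,w^+]=v\cdot w$ for $v,w\in F$.*

*(ii) $\mathfrak g=\mathfrak l\oplus\mathcal V$, where $\mathcal V=F^+\oplus F^-$ and $\mathfrak l\supset\mathfrak g^0$ is the normalizer of $\mathcal V$.*

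*(iii) $\mathfrak l$ is the direct sum of an ideal contained in $\mathfrak g^0$ and simple ideals $\mathfrak s_i=G_i^-\oplus[G_i^-,G_i^+]\oplus G_i^+$. The middle term has degree zero and acts faithfully and irreducibly on $G_i^+$.*

*Proof.* Let $\mathfrak r$ be the largest nilpotent ideal of $\mathfrak g$. It is graded and stable under adjoints and conjugation. A Hermitian element of $\mathfrak r\cap\mathfrak k$ acts nilpotently on $\mathfrak g^+\cong E$, so it is zero. Hence $\mathfrak r=\mathbb C\oplus F^+\oplus F^-$ for a conjugation-stable subspace $F$.

Suppose $\mathfrak r/\mathbb C$ is not abelian. The last nonzero term of its lower central series then contains $w^+$ and $\bar w^-$ for some $w\ne0$. Since $[\bar w^-,\mathfrak r]\subset\mathbb C$, the Jacobi identity shows that $\bar w^-$ commutes with $[\mathfrak r,\mathfrak r]+\mathbb C$. This space contains $w^+$, contradicting (S4). So $[\mathfrak r,\mathfrak r]\subset\mathbb C$, which gives (i).

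Put $G=F^\perp$. The space $\mathcal V$ is the kernel of $\langle\cdot\rangle$ on $\mathfrak r$. By (S4), its normalizer is $\mathfrak l=G^-\oplus\mathfrak g^0\oplus G^+$. This gives (ii).

The algebra $\mathfrak l/\mathbb C\cong\mathfrak g/\mathfrak r$ is reductive. So any $T$ in the radical of $\mathfrak l$ satisfies $[T,\mathfrak l]\subset\mathbb C$. Bracketing with $H_0$ gives $T\in\mathfrak g^0$, and (S4) then makes $T$ central. Thus $\mathfrak l$ is reductive with center in $\mathfrak g^0$.

Let $\mathfrak s_i$ be a simple ideal not contained in $\mathfrak g^0$. Derivations of $\mathfrak s_i$ are traceless, so its positive part $G_i^+$ is nonzero. Take $0\ne u\in G_i$. The element $\bar u^-\in\mathfrak s_i^*$ does not commute with $u^+$, so $\mathfrak s_i^*=\mathfrak s_i$. Equation (S4) now shows that the $G_i$ are orthogonal.

Suppose $\overline{\mathfrak s_i}\ne\mathfrak s_i$. The projections of $f_u$ and $f_{\bar u}$ onto $\mathfrak s_i$ are then $u^++k$ and $\bar u^-+k'$, with $k,k'\in\mathfrak g^0$. They commute, which contradicts (S4). So $G_i$ is conjugation-stable.

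Finally, the part of $\mathfrak s_i$ of nonnegative degree is a parabolic subalgebra with abelian nilradical. Such a parabolic is defined by one simple root that has coefficient one in the highest root. Its Levi factor is the bracket of the two opposite nilradicals, and acts faithfully and irreducibly on each. This gives (iii). ∎

### 2.4 Separate the blocks

For $u\in G_i$, put $R_u=u^0|_F$. Let $F_i$ be the sum of the ranges of these $R_u$. Let $F_0$ be the orthogonal complement of $F_1+\dots+F_d$ in $F$. For $i\ge1$, let $X_i$ be the vector of constraints in a real orthonormal basis of $F_i$.

**Lemma 6 (Independent blocks).** *For $u\in G_i$ and $w\in F$,*

$$[u^+,w^-]=-(R_uw)^+,\qquad[u^-,w^+]=(R_uw)^-. \tag{S5}$$

*The spaces $F_0,\ F_1\oplus G_1,\dots,F_d\oplus G_d$ are orthogonal, and their constraints are independent random vectors. For $i\ge1$, we have $w^0=0$ for all $w\in F_i$, and the family $\big(f_u-\frac12X_i^TR_uX_i\big)_{u\in G_i}$ is independent of $X_i$.*

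*Proof.* Splitting $[f_u,f_w]=0$ along $\mathfrak l\oplus\mathcal V$ gives

$$[f_u,w^0]=0,\qquad[f_u,w^++w^-]=0.$$

By the Jacobi identity, $[u^+,w^-]\in\mathcal V$ commutes with $F^+$, so it lies in $F^+$. Similarly $[u^-,w^+]\in F^-$. The second equation therefore gives (S5).

The first equation shows that $w^0$ commutes with $u^+$ and $u^0$. Hence $w^0$ annihilates $G$. Acting on $\mathcal V$ and using (S5), we find that $w^0|_F$ both anticommutes and commutes with $R_u$. So $w^0$ annihilates every $F_i$ with $i\ge1$.

For $w,y\in F$, the $F^+$ component of $[f_w,f_y]=0$ reads $w^0y=y^0w$. Thus for $w\in F_i$ with $i\ge1$, the matrix $w^0$ also annihilates $F$, and $w^0=0$.

Now let $u\in G_i$ and $v\in G_j$ with $i\ne j$. Applying $[v^-,u^+]=0$ to $F^+$ gives $R_uR_v=0$, so $F_i\perp F_j$. The positive part of $[f_u,f_v]=0$ gives $u^0v=v^0u\in G_i\cap G_j=0$.

Consequently, if $u$ and $v$ lie in different blocks, each of $u^\pm,u^0$ commutes with each of $v^\pm,v^0$. The blocks are $H_0$-invariant, since $F_i^+=[G_i^+,F^-]$.

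Independence follows by normal ordering. Let $\mathfrak b\subset\mathfrak g$ be a graded subalgebra containing some constraints $Y$. Let $Y'$ be polynomials in $f$ that commute with $\mathfrak b^+$. For a polynomial $g$, the Poincaré–Birkhoff–Witt theorem gives

$$g(Y)\Omega=(\mathbb Eg(Y))\,\Omega+\sum_jb_j\psi_j,\qquad b_j\in\mathfrak b^+,\quad\psi_j\in\mathcal P.$$

Multiply by a polynomial $h(Y')$ and pair with $\Omega$. Since $b_j^*\Omega=0$, we get $\mathbb E[h(Y')g(Y)]=\mathbb Eh(Y')\,\mathbb Eg(Y)$. All variables used below have exponential moments, so this proves independence.

Apply this first with $\mathfrak b$ generated by the $u^\pm,u^0$ of one block, and $Y'$ the remaining constraints. Then apply it with $\mathfrak b=\mathbb C\oplus F_i^+\oplus F_i^-$, using

$$[f_u,w^+]=f_{R_uw}=\big[\tfrac12X_i^TR_uX_i,\ w^+\big]\qquad(u\in G_i,\ w\in F_i).\qquad∎$$

### 2.5 Identify the blocks

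Let $U$ be one of the spaces $F_i$ ($i\ge0$) or $G_i$. For $u,v,w\in U$, define

$$B_u=u^0|_U,\qquad(L(u,v)w)^+=[[v^-,u^+],w^+].$$

**Lemma 7 (Variance function).** *The family with constraints $(f_u)_{u\in U}$ has*

$$V(m)u=u+B_um+\tfrac12L(m,u)m. \tag{S6}$$

*Proof.* Denote the right side by $\tilde V(m)u$. For $m\in U$, consider the formal series $\Psi(m)=e^{m^+}\Omega$, which has $\mathbb E\Psi=1$. Commuting $u^0$ and $u^-$ through the exponential gives

$$f_u\Psi=\big(u\cdot m+\tilde V(m)u\cdot\nabla\big)\Psi.$$

Solve $\dot m=\tilde V(m)u$ and $\dot c=u\cdot m$ with zero initial values. Then $e^{c(\tau)}\Psi(m(\tau))=e^{\tau f_u}$ as series in $\tau$. So $\Psi(m(\tau))$ is the density of $p_{\tau u}$. Applying the displayed identity once and twice, and taking expectations, gives mean $m(\tau)$ and covariance $\tilde V(m(\tau))$. ∎

We use the following theorem of Kobayashi and Nagano, in the form given in [18].

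**Lemma 8 (First prolongation [18]).** *Let $\mathfrak s^-\oplus\mathfrak s^0\oplus\mathfrak s^+$ be a complex simple Lie algebra graded in degrees $-1,0,1$. Suppose $\mathfrak s^0$ does not act as all of $\mathfrak{gl}(\mathfrak s^+)$. Then every linear $b:\mathfrak s^+\to\mathfrak s^0$ with $[b(x),y]=[b(y),x]$ has the form $b(x)=[a,x]$ for a unique $a\in\mathfrak s^-$.*

We also use standard facts about a simple Euclidean Jordan algebra of rank $r$ [6, Chapters II–IV]. Put $P(x)u=2x(xu)-x^2u$.

- Every associative inner product is a multiple of $\operatorname{tr}(uv)$.
- The derivative of $x^{-1}$ is $-P(x^{-1})$, and $d\log\det x=\operatorname{tr}(x^{-1}dx)$.
- A unital representation of dimension $\nu$ satisfies $\det R_x=(\det x)^{\nu/r}$.

**Lemma 9 (Types of block).** *Each block of Lemma 6 is simple quadratic or, after an affine map, normal–Wishart.*

*Proof.* On each $F_i$ we have $L=0$. So $F_0$ is simple quadratic. For $i\ge1$ we also have $B=0$ on $F_i$, so $X_i$ is standard normal.

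Now take $U=G_i$, and let $J$ be its real part. Let $\mathfrak h$ be the span of the $L(u,v)$. By Lemma 5, it is an irreducible matrix Lie algebra containing every $B_u$. Equation (S3) and the Jacobi identity give, for $k\in\mathfrak h$,

$$\begin{gathered}L(u,v)w=L(w,v)u,\qquad L(u,v)^T=L(v,u),\\ [k,L(u,v)]=L(ku,v)-L(u,k^Tv).\end{gathered} \tag{S7}$$

The positive and zero degrees of $[f_u,f_v]=0$ give

$$B_uv=B_vu,\qquad[B_u,B_v]=L(u,v)-L(v,u). \tag{S8}$$

Give $J$ the commutative product $uv=\frac12B_uv$. The inner product is associative because $B_u$ is symmetric. In Cases 2 and 3 below we prove

$$J\text{ is a unital Jordan algebra, and }\tfrac12L(m,u)m=P(m)u. \tag{S9}$$

**Case 1: $F_i=0$ and $\mathfrak h=\mathfrak{gl}(U)$.** By (S7), $L$ is a $\mathfrak{gl}(U)$-invariant tensor, with $v$ transforming as a covector. Its symmetry then forces

$$L(u,v)w=a\big((u\cdot v)w+(w\cdot v)u\big).$$

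By (S6), the block is simple quadratic.

**Case 2: $F_i\ne0$.** The simple algebra $\mathfrak s_i$ acts nontrivially, hence faithfully, on $\mathcal V$. So $u\mapsto R_u$ is injective. Apply $[u^0,v^+]$ and $[[v^-,u^+],w^+]$ to $F^-$, using (S3) and (S5). This gives

$$R_{B_uv}=R_uR_v+R_vR_u,\qquad R_{L(u,v)w}=R_uR_vR_w+R_wR_vR_u.$$

Thus $R$ embeds $J$ as a Jordan algebra of symmetric matrices on $F_i$, and $R_{L(m,u)m}=2R_mR_uR_m=2R_{P(m)u}$.

The sum of the $R_u^2$ over a basis is invertible on $F_i$. The identity is a polynomial in this sum without constant term, so it lies in the image of $R$. This proves (S9) and shows that $R$ is unital.

**Case 3: $F_i=0$ and $\mathfrak h\ne\mathfrak{gl}(U)$.** Lemma 8 gives $B_u=L(u,\mathsf e)$ for a unique $\mathsf e$, which is real by uniqueness. Then (S7) gives

$$[B_u,B_v]=B_{B_uv}-L(v,B_{\mathsf e}u). \tag{S10}$$

Put $\Gamma=I-\frac12B_{\mathsf e}$. Antisymmetrizing (S10) and comparing with (S8) gives $L(u,\Gamma v)=L(v,\Gamma u)$. Transposing this identity, we find

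$$y\cdot L(w,u)\Gamma v=y\cdot L(\Gamma v,u)w=y\cdot L(\Gamma u,v)w.$$

By (S7), the last expression is symmetric in $v$ and $y$. Hence $k\Gamma=\Gamma k^T$ for every $k\in\mathfrak h$, and the range of $\Gamma$ is $\mathfrak h$-invariant.

Applying this relation to $k$ and $k'$ separately gives $[k,k']\Gamma=-\Gamma[k,k']^T$. Applying it to $[k,k']$ gives the opposite sign. So $[\mathfrak h,\mathfrak h]\Gamma=0$. If $\Gamma\ne0$, irreducibility makes $\Gamma$ onto and $\mathfrak h$ abelian. Then $\dim U=1$, which belongs to Case 1. Therefore $\Gamma=0$, and $\mathsf e$ is a unit.

Equation (S10) now reads $2L(v,u)=B_{B_uv}-[B_u,B_v]$, which gives the formula in (S9). For $y=B_uu$, it also gives $B_y=2L(u,u)$. Hence

$$[B_u,B_y]=2L(y,u)-2L(u,y)=2[B_y,B_u].$$

So $[B_u,B_y]=0$, which is the Jordan identity.

**The distribution in Cases 2 and 3.** Polarizing (S9) gives $L(m,u)w=2\big((mu)w+m(uw)-u(mw)\big)$. Every ideal of $J$ is therefore $\mathfrak h$-invariant, and $J$ is simple. Write $u\cdot v=s'\operatorname{tr}(uv)$ with $s'>0$.

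Equation (S6) becomes $V(m)=P(\mathsf e+m)$. Integrating $dm=V(m)\,d\lambda$ and $dA=m\cdot d\lambda$ gives

$$m=(\mathsf e-\lambda)^{-1}-\mathsf e,\qquad A(\lambda)=-s'\log\det(\mathsf e-\lambda)-s'\operatorname{tr}\lambda.$$

Define $Y\in J$ by $\operatorname{tr}(uY)=f_u+s'\operatorname{tr}u$. Its Laplace transform is $\det(\mathsf e-\lambda)^{-s'}$, and that of $Q(X_i)$ is $\det(\mathsf e-\lambda)^{-\nu/2r}$, where $\nu=\dim F_i$.

By Lemma 6, $W=Y-Q(X_i)$ is independent of $X_i$. So $W$ has the transform in (3), with $s=s'-\nu/2r$. Since $\operatorname{Var}(\operatorname{tr}W)=sr$, we have $s\ge0$. ∎

### 2.6 Construct the mixer

**Lemma 10 (Existence).** *Under condition (c) of Theorem 1, there is a mixer with integer spectrum that satisfies (S2), with $D$ real and its eigenvalues in $\{1,2\}$.*

*Proof.* It suffices to define $H$ on the polynomials of each block. We then add the block Hamiltonians and set $H=1$ on $\mathcal P^\perp$.

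Suppose first that $V$ has degree at most two. By (S1) and induction, if $g$ has degree at most $k$ in $f$, then $\mathbb E[g\Phi(m)]$ has degree at most $k$ in $m$. The Taylor coefficients of $\Phi$ of order $k$ have degree at most $k$ in $f$. So coefficients of different orders are orthogonal. Let $H$ equal $k$ on those of order $k$. Then (S2) holds with $D=I$.

For a block (3), this construction applies separately to $X$ and to $W$. Indeed, $W$ has quadratic variance if $s>0$ and is zero if $s=0$. Take

$$H=H_X+2H_W.$$

For small real multipliers $(\xi,\lambda)$, put $\sigma=(\mathsf e-\lambda)^{-1}$ and $b=R_\sigma\xi$. Under the tilted law, $X\sim N(b,R_\sigma)$, and $W$ is independent of $X$ with mean $s\sigma$. With $s'=s+\nu/2r$, the centered mean of the block is

$$m=\big(b,\ s'(\sigma-\mathsf e)+Q(b)\big). \tag{S11}$$

The operator $e^{-\tau H_X}$ is the Ornstein–Uhlenbeck semigroup. On the Gaussian density, it multiplies $b$ by $e^{-\tau}$ and $\sigma-\mathsf e$ by $e^{-2\tau}$. On the density of $W$, the operator $e^{-2\tau H_W}$ makes the same change to $\sigma$.

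Hence $e^{-\tau H}\Phi(m)=\Phi(e^{-\tau D}m)$ with $D=I\oplus2I$. The Taylor coefficients of $\Phi$ are therefore eigenvectors of $H$, and (S2) follows. ∎

**Proof of Theorem 1:**

**(a) implies (c).** This follows from Lemmas 6 and 9.

**(b) implies (a).** If $p_\lambda\to\mu$ in total variation, then $\lambda\cdot f-A(\lambda)\to0$ in probability, so $\lambda\to0$. By compactness, any limit of members that is close enough to $\mu$ is itself a member. For small $\gamma$, the one-layer output has such a distribution.

**(c) implies (b): invariance.** Take $H$ from Lemma 10. Phase layers preserve $\mathcal T$. For the mixer, consider the holomorphic function $\Psi(z)=e^{-itH}e^{z\cdot f}$ on the tube $2\operatorname{Re}z\in\Theta$. Near zero it equals $e^{c(z)+\zeta(z)\cdot f}$, with $\zeta$ locally invertible. There it satisfies

$$\partial_j\Psi=(\alpha_j+\beta_j\cdot f)\Psi,\qquad\alpha_j=\partial_jc,\quad\beta_j=\partial_j\zeta.$$

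Choose a set $\{|f|\le\varrho\}$ on which $1,f_1,\dots,f_M$ are linearly independent. Pair the equation with these functions restricted to that set. The resulting linear system is invertible at $z=0$, so it extends $\alpha$ and $\beta$ meromorphically to the tube.

By the identity theorem, the equation persists on every set where $f$ is bounded. The forms $\sum\alpha_jdz_j$ and $\sum\beta_jdz_j$ remain closed.

Remove the zeros of the system's determinant and of $\det\beta$. What remains is connected and dense. Integrating along paths in it gives $\Psi=e^{c+\zeta\cdot f}$ locally, with $\zeta$ an open map. Since $\Psi\in L^2$, it follows that $2\operatorname{Re}\zeta\in\Theta$. By continuity, $e^{-itH}$ preserves $\overline{\mathcal T}$.

**(c) implies (b): reachability.** Let $\Pi_k$ project onto the eigenvalue $k$ of $H$. By (S2), $\Phi_k(m)=\Pi_k\Phi(m)$ is a polynomial in $m$. For $\psi\in\overline{\mathcal T}$ with $c=\langle\Omega,\psi\rangle\ne0$, we claim

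$$\Pi_k\psi=c\,\Phi_k(\Pi\psi/c).$$

This holds for $e^{z\cdot f}$ near $z=0$, extends analytically in $z$, and passes to limits. So every $\psi\in\overline{\mathcal T}$ near $\Omega$ is proportional to $e^{z\cdot f}$ with $z$ small.

For $\ell=1$, the exponent $z$ of (2) has differential $i\gamma_1+ie^{-it_1D}\gamma_0$ at zero. At $t_1=\pi/3$, this is an isomorphism from $\mathbb R^{2M}$ to $\mathbb C^M$. Thus the outputs include a ball of $\overline{\mathcal T}$ around $\Omega$.

The circuits and global phases form a group of isometries of $\overline{\mathcal T}$. The orbit of $\Omega$ therefore contains a ball of the same radius around each of its points. It is open and closed in the connected set $\overline{\mathcal T}$, so it equals $\overline{\mathcal T}$.

**Two layers.** For a block (3), write $z=(\xi,\lambda)$ and $\kappa=\mathsf e-2\lambda$. The tube is the set where $\operatorname{Re}\kappa$ is positive definite. Phase layers add arbitrary imaginary parts to $\xi$ and $\kappa$.

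We have $\sigma-\mathsf e=(\mathsf e-\kappa)(\mathsf e+\kappa)^{-1}$. By (S11), the mixer at $t=\pi/2$ therefore acts as

$$(\xi,\kappa)\mapsto(-iR_\kappa^{-1}\xi,\ \kappa^{-1}).$$

This holds on the whole tube by analytic continuation.

The first phase and mixer layers give $\big(\eta/(1+ic),\ \mathsf e/(1+ic)\big)$ for any real $\eta$ and $c$. Put $\delta=(1+c^2)^{-1}$. After the second phase layer we can reach $(\xi,\delta\mathsf e+ig)$ for any complex $\xi$ and any $g\in J$.

The second mixer gives $\operatorname{Re}\kappa=\delta(\delta^2\mathsf e+g^2)^{-1}$. This equals a prescribed positive definite $y$ when $g^2=\delta y^{-1}-\delta^2\mathsf e$, which is solvable for small $\delta$. A linear equation determines $\xi$, and the last phase layer sets the imaginary parts. Different blocks run in parallel. ∎

### 2.7 End-to-end Analysis

**Corollary 11 (Common distributions).** *Exact mixers exist as shown in Table S1. The grid has $2^n$ equally spaced points inside the support, with $n\ge2$.*

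**Table S1.** Exact mixers for the families of [1].

| Family | Tunable constraints | Continuous | On the grid |
|---|---|---|---|
| Normal | $x,\ x^2$ | yes, two layers | no |
| Exponential | $x$ | yes, two layers | no |
| Pareto | $\ln x$ | yes, two layers | no |
| Rayleigh | $x^2$ | yes, two layers | no |
| Chi, chi-squared | $\ln x$ | no | no |

*Proof.* The normal family is (3) with $J=\mathbb R$, $\nu=1$ and $s=0$. In the next three rows, the constraint is exponentially distributed up to a shift. This is (3) with $\nu=0$ and $s=1$.

In the last row, the constraint is affine in the logarithm of a gamma variable. The variance function of that logarithm is asymptotic to $e^{-m}$ as $m\to\infty$. Every block with $M=1$ has polynomial variance, so there is no exact mixer.

On a grid, all blocks must be multinomial. For $M=1$, this requires equally spaced values with binomial weights. The values of $\ln x$ and $x^2$ are not equally spaced, and geometric weights on three or more points are not binomial.

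For $M=2$, every point $(x,x^2)$ is extreme in the support. A product of multinomials with this property is supported on the vertices of a triangle or a parallelogram. There are at least four points, and a parabola contains no parallelogram. ∎

## 3. Arbitrary Circuits and Partition Function Zeros

**Lemma 12 (Outputs of loaders).** *The output probabilities of loaders with at most $q$ rotations are exactly the tuples $(P_0,\dots,P_K)$ of nonnegative trigonometric polynomials of degree at most $q$ that sum to $1$.*

*Proof.* Up to a global phase, each amplitude is a polynomial of degree at most $q$ in $\zeta=e^{i\theta}$. This gives one direction.

Conversely, the Fejér–Riesz theorem gives $P_j=|a_j(\zeta)|^2$, where $a$ is a vector polynomial of degree at most $q$ with unit norm on the circle. If its degree is positive, its top and constant coefficients are orthogonal.

Let $\Lambda$ project onto the top coefficient. Then $(I-\Lambda+\zeta^{-1}\Lambda)a$ is a unit vector polynomial of smaller degree. So $a$ arises from a fixed vector by at most $q$ gates $e^{i\theta\Lambda}$. Each of these uses one $R_Z(\theta)$ on an ancilla. ∎

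We use the rescaling lemma of Zalcman and Brody [19]. If a sequence of holomorphic maps from a plane domain to $\mathbb{CP}^K$ is not normal, then affine reparametrizations of a subsequence converge to a nonconstant holomorphic map on $\mathbb C$.

**Proof of Theorem 2:**

**Exact loaders.** In the binomial case, rotate $K$ qubits and count the ones.

Conversely, for a $0$-faithful loader, $w=h_0P_1/(h_1P_0)$ is a nonconstant rational function of $\zeta$, and $P_0=h_0/Z(w)$. Since $P_0$ has no poles on $\mathbb C\setminus\{0\}$, the function $w$ omits the zeros of $Z$ there.

Suppose $r_1\ne r_2$ are two zeros. Then $(w-r_1)/(w-r_2)$ has no zeros or poles on $\mathbb C\setminus\{0\}$, so it equals $c\zeta^k$ with $k\ne0$. For real $\theta$, the function $w$ would then trace a whole circle of the Riemann sphere. This is impossible within $[0,\infty]$. So $Z$ has a single distinct zero, and $h$ is binomial.

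**Geometry.** Now suppose there are at least three distinct zeros, and let $S$ be their complement in the sphere. The map $w\mapsto[h_jw^j]_j$ identifies the sphere with the curve $\mathcal C\subset\mathbb{CP}^K$ defined by the quadrics

$$\frac{P_iP_j}{h_ih_j}-\frac{P_kP_l}{h_kh_l},\qquad i+j=k+l. \tag{S12}$$

It identifies $S$ with $\mathcal C\setminus\{\sum P_j=0\}$. The arc $[0,\infty]\subset S$ is geodesic, because complex conjugation is an isometry that fixes it.

**Lower bound.** Fix $y>0$. Suppose that along a sequence $\epsilon\to0$, the ratio $q(\epsilon)/\ln(1/\epsilon)$ has a limit below $1/(2y)$.

For the corresponding loaders, each quadric (S12) is a trigonometric polynomial of degree at most $2q$ that is $O(\epsilon)$ on the real line. By Bernstein's growth bound, it is $O(\epsilon e^{2qy})=o(1)$ on the strip $|\operatorname{Im}\theta|<y$. Since $\sum P_j=1$, the maps $[P]$ approach $\mathcal C$ uniformly on the strip and avoid the hyperplane $\sum P_j=0$.

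These maps form a normal family. Otherwise, rescaling gives a nonconstant holomorphic map $\mathbb C\to\mathcal C$. By Hurwitz's theorem, it either lies in the hyperplane or avoids it. The first is impossible because the hyperplane meets $\mathcal C$ in finitely many points. The second contradicts Picard's theorem.

A subsequence therefore converges to a periodic map $w$ from the strip to $\mathcal C$. It sends the real line into $[0,\infty]$, so by Hurwitz's theorem its image lies in $S$. It takes the values $w_0$ and $w_1$ at real points at most $\pi$ apart.

Lift $w$ to the universal cover of $S$. The real line maps into a single lift of $[0,\infty]$, so the two lifted values are at distance $\Delta$. The hyperbolic metric of the strip is $\frac{\pi}{2y}|d\theta|$ on the real line. The Schwarz–Pick lemma gives $\Delta\le\pi^2/(2y)$.

Thus our supposition fails whenever $1/(2y)<\Delta/\pi^2$. This is the lower bound.

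**Upper bound.** Choose a universal covering $\varpi:\{|\operatorname{Im}s|<\pi/2\}\to S$ that maps $[-\Delta/2,\Delta/2]$ onto $[w_0,w_1]$. Put

$$w(\theta)=\varpi\big(\tfrac\Delta2\sin\theta\big).$$

The functions $p_{w(\theta)}(j)$ are periodic, positive on the real line, and holomorphic for $|\operatorname{Im}\theta|<y_0=\operatorname{arsinh}(\pi/\Delta)$.

For every $y<y_0$, their Fourier truncations at degree $q$ have uniform error $O(e^{-qy})$. The truncations sum to $1$ and are positive for large $q$. Lemma 12 realizes them with $q$ rotations. Letting $y\to y_0$ gives the upper bound. ∎

**Remark.** For the exponential family on $n\ge2$ qubits, the zeros of $Z$ are the $2^n$th roots of unity other than $1$. For $w\in[1/2,1]$, put $\delta=1-w+2^{-n}$. A disk around $w$ with radius of order $\delta$ contains no zero. There are also three zeros whose distances from $w$ and from each other are of order $\delta$. Comparison with that disk, and with the sphere minus those three zeros, shows that the hyperbolic density at $w$ is $\Theta(1/\delta)$. Integrating over $[1/2,1]$ gives $\Delta=\Theta(n)$.
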